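# HOW MANY QUERIES TO LEARN WHERE TO STORE: OPTIMAL RECALL CERTIFICATES FOR IVF INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query-aware inverted-file (IVF) index uses sample queries to decide which vectors to copy into which lists. For $b$ copies, $n$ vectors and $t$ lists, existing guarantees on its recall@$K$ need a sample whose size grows like $b\log(nt)$. We replace this quantity by $O((b/K)\log 2\ell)$, where $\ell$ is the number of lists a query probes. The guarantee holds for all placements at once and needs no new assumption: the $K$ neighbors of a query may be arbitrarily dependent. A matching lower bound shows that the sample complexity of coming within $\varepsilon$ of the best miss rate $\sigma^\star$, with confidence $1-\eta$, is
$$\Theta\Big(\frac{\sigma^\star+\varepsilon}{\varepsilon^2}\Big(\frac bK\log 2\ell+\log\frac1\eta\Big)\Big)$$
when $K$ divides $b$. We also give a certificate whose leading constant is optimal as $\ell\to\infty$. At the parameters of 24 previously reported indices, the earlier bound is always vacuous, while ours is nontrivial for 22.

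## 1 INTRODUCTION

Many vector search systems are built on the inverted-file index (Jégou et al., 2011). It distributes $n$ vectors over $t$ lists, and each query scans $\ell$ of them. A neighbor is lost when none of the scanned lists holds it. *Query-aware IVF* (Anonymous, 2027; Ives et al., 2027) observes these losses on $m$ sample queries and repairs them by adding copies of vectors to other lists. Since the copies are fitted to the sample, training recall overstates future recall. In this work, we determine by how much.

Write $\sigma$ and $\hat\sigma$ for one minus the true and the training recall@$K$. Theorem 3.2 of Anonymous (2027) shows that, with probability $1-\eta$, all indices $A$ with $b$ copies obey
$$\sigma(A)\le\hat\sigma(A)+\sqrt{\frac{2\hat\sigma(A)\Lambda}{m}}+\frac{2\Lambda}{m},\tag{1}$$
where $\Lambda=b\log(nt)+\log(nt/\eta)$. Theorem 3.5 of Ives et al. (2027) gives an additive bound with complexity $b\log(2nt)+\log(2/\eta)$. Both call for many queries per copy. Yet on their in-distribution datasets, Ives et al. measure recall gaps of at most $0.06$ with fewer queries than copies.

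Both proofs take a union bound over placements, which is wasteful in two ways:

1. It pays to name each copy among $nt$ candidates, although a missed neighbor can be recovered in only $\ell$ ways.
2. It counts a query as one observation, although the query reveals $K$ neighbors. These share a probe set and can be perfectly correlated, so they cannot simply be treated as $K$ samples.

> **Main Idea**: Only a placement that is locally best at overfitting needs to be charged. We bound its contribution by the probability that it is a minimal hitting set of an auxiliary random hypergraph, and minimal hitting sets obey a Kraft inequality. We do this for each vector separately, then combine the vectors using only that each query affects $K$ of them.

**Summary of Contributions and Organization.** Section 2 fixes notation, Section 3 states the results, and Appendix A proves them.

- **Certificate.** Equation 1 holds with $\Lambda=O\big(\frac bK\log2\ell+\log\frac2\eta\big)$, with no dependence on $n$, $t$, $m$ or $\sigma$ (Theorem 3.1).
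- **Optimality.** The resulting sample complexity is optimal among all learners (Theorem 3.2). A second form of the certificate has the best possible leading constant (Theorem 3.3).
- **Numerical Comparison.** At the parameters reported by Anonymous (2027), $\Lambda$ shrinks by a factor of several hundred (Section 4).

**Additional Related Work.** For maximum coverage with $b$ out of $N$ sets, order $b\log N/\varepsilon^2$ sampled elements suffice (see McGregor & Vu, 2016). Kehne (2026) proves that this many are necessary for general set systems with $N=b^{1+\Omega(1)}$. Our upper bound exploits structure that general set systems lack. Our lower bound, like Kehne's, follows the standard direct-sum pattern of agnostic learning.

Even for $K=1$, the general relative-deviation bound for VC classes (Li et al., 2001) would leave an extra factor $\log(1/\sigma)$ in $\Lambda$. That factor is unavoidable for some classes (Hanneke et al., 2024), including halfspaces (Kontorovich & Larsen, 2026). Hyvönen et al. (2022) view nearest neighbor search as multilabel classification, and Chzhen et al. (2017) study how label sparsity helps generalization. Chávez (2026) certifies recall for placements built without the sample queries.

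Several of our ingredients are classical. Branching on an unhit set is the bounded search tree method (Downey & Fellows, 1999), and its randomized form goes back to Pitt (1985). Counting local maxima is in the spirit of the Kac–Rice method, and our exponential moments are of the kind used by Catoni (2007). We combine vectors with the inequality of Finner (1992), a close relative of the read-$k$ tail bound of Gavinsky et al. (2015). The main new ingredient is Lemma 1.

## 2 PRELIMINARIES

**IVF Indices.** We use the notation of Anonymous (2027). The base set $P$ has $n$ vectors. A query $q$ has a set $G_K(q)\subseteq P$ of $K$ nearest neighbors and a *probe set* $R_\ell(q)\subseteq[t]$, the lists of its $\ell$ closest centroids. Ties are broken by a fixed rule. Each $p\in P$ has a *primary list* $a(p)$, that of its closest centroid, and $F=\{(p,a(p)):p\in P\}$. An *index with $b$ copies* is a set $A=F\cup S\subseteq P\times[t]$ with $S\cap F=\emptyset$ and $|S|=b$. Its *miss rate* under a query distribution $\mathcal Q$ is
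$$\sigma(A)=\mathbb E_{q\sim\mathcal Q}\Big[\tfrac1K\big|\{p\in G_K(q):(p,j)\notin A\text{ for all }j\in R_\ell(q)\}\big|\Big].$$
The training miss rate $\hat\sigma(A)$ is the same average over a learning set $Q\sim\mathcal Q^m$. As in the earlier theorems, the base set and centroids are fixed independently of $Q$.

Let $\mathcal R$ be the family of nonempty subsets of $[t]$ of size at most $\ell$. Our upper bounds use only that $R_\ell(q)\in\mathcal R$, so they also cover other fixed routing rules. Logarithms are natural.

**Forms of the Certificate.** For $x,z\ge0$, let
$$D(x\|z)=\sup_{\theta\ge0}\big[(1-e^{-\theta})z-\theta x\big].$$
This equals $z-x-x\log(z/x)$ if $x\le z$, and $0$ otherwise. Since $1-e^{-\theta}\ge\theta-\theta^2/2$, the inequality
$$D\big(\hat\sigma(A)\,\|\,\sigma(A)\big)\le\Lambda/m\tag{2}$$
implies
$$\sigma(A)-\hat\sigma(A)\le\sqrt{2\sigma(A)\Lambda/m}.\tag{3}$$
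Solving equation 3 as a quadratic in $\sqrt{\sigma(A)}$ gives equation 1.

## 3 OPTIMAL RECALL CERTIFICATES

### 3.1 Recall as a sum of hitting-set problems

Let $S_p=\{j:(p,j)\in S\}$. A query $q$ that has $p$ as a neighbor and does not probe $a(p)$ finds $p$ exactly when $S_p$ hits $R_\ell(q)$. Each vector therefore has its own hitting-set problem over $\mathcal R$, and $K\sigma(A)$ is the total weight left unhit in these $n$ problems. The problems are dependent, but one query contributes to at most $K$ of them.

### 3.2 A maximal inequality for hitting sets

The following lemma controls one vector.

**Lemma 1.** *Let $(X_R)_{R\in\mathcal R}$ be independent positive random variables with mean $1$. For every $s\in(0,1)$,*
$$\mathbb E\,\max_{T\subseteq[t]}\ \Big(\frac{1-s}{\ell+1}\Big)^{|T|}\prod_{R:\,R\cap T=\emptyset}X_R^{\,s}\ \le\ 1.$$

In our application, $X_R$ is a likelihood ratio that is large when the probe set $R$ is underrepresented in the sample. Replacing the maximum by a sum, as a union bound does, would in general require a penalty of order $1/t$ per element of $T$. The lemma needs only order $1/\ell$. It also matters that the right side is exactly $1$. We will multiply $n$ such bounds, so any larger constant would bring back a dependence on $n$.

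### 3.3 Guarantees

**Generalization.** Our main result has one form with the optimal order in all parameters and one with small constants.

**Theorem 3.1** (Certified recall)**.** *Let $\eta\in(0,1)$. Each of the following statements holds with probability at least $1-\eta$, simultaneously for all $b\ge0$ and all indices $A$ with $b$ copies.*

*(a) Equations 3 and 1 hold with*
$$\Lambda=41\Big(\frac bK\log(2\ell+2)+\log\frac{11}\eta\Big).$$

*(b) For any $s\in(0,1)$ chosen in advance, equations 2, 3 and 1 hold with*
$$\Lambda=1+\frac1s\Big(\frac bK\log\frac{\ell+1}{1-s}+\log\frac{2m}\eta\Big).$$

The theorem applies however the index was selected. In particular, it certifies every prefix of the greedy algorithm of Anonymous (2027) at once.

**How many queries does any learner need?** Consider all instances in which the smallest miss rate attainable with at most $b$ copies is $\sigma^\star$. A *learner* knows the base set, the centroids and $\sigma^\star$. It sees $Q$, may use randomness, and returns an index with at most $b$ copies. Let $m^\star$ be the least $m$ for which some learner achieves miss rate at most $\sigma^\star+\varepsilon$, with probability at least $1-\eta$, on every such instance.

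**Theorem 3.2** (Sample complexity)**.** *Let $K,\ell\ge1$, and let $b$ be a positive multiple of $K$. For $0\le\sigma^\star\le\frac14$, $0<\varepsilon\le\frac1{32}$ and $0<\eta\le\frac1{10}$,*
$$m^\star=\Theta\Big(\frac{\sigma^\star+\varepsilon}{\varepsilon^2}\Big(\frac bK\log2\ell+\log\frac1\eta\Big)\Big),$$
*with absolute constants. The upper bound holds for every $b$ and is attained by maximizing training recall. The lower bound holds for Euclidean instances with $n=b$ and $t=2\ell+1$.*

**The leading constant.** Let $\ell\to\infty$ with $\log(m/\eta)=o(\frac bK\log\ell)$, and take $s=1-1/\log\ell$. Theorem 3.1(b) then gives $\Lambda=(1+o(1))\frac bK\log\ell$. The coefficient $1$ cannot be lowered.

**Theorem 3.3** (Sharp constant)**.** *Fix $K$, a positive multiple $b$ of $K$, and $c\in(0,1)$. There are Euclidean instances with $\ell\to\infty$ and $m=\Theta(\log\ell)$ on which, with probability tending to $1$, some index with $b$ copies violates equation 1 for $\Lambda=c\,\frac bK\log\ell$.*

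## 4 NUMERICAL COMPARISON

### 4.1 Setup

We evaluate the bounds at the parameters of the 24 indices in Anonymous (2027, Tables 1, 2, 4 and 6), where $K=100$ and $\ell\le4$. We use equation 2 with Theorem 3.1(b), $s=3/4$ and $\eta=0.01$. Those experiments either fit centroids on the learning set or draw it from the base set, so they do not exactly meet the independence assumption of either theorem. The numbers show what each theorem would certify at these sizes.

### 4.2 Results

The earlier bound has $\Lambda/m>4$ for all 24 indices and so certifies nothing. Ours gives positive recall for all except glove and hotpotqa-harrier. Table 1 shows five examples.

Table 1: The two certificates at reported index parameters.

| dataset | $\ell$ | $b/m$ | training recall | earlier $\Lambda/m$ | our $\Lambda/m$ | our recall bound |
|---|---|---|---|---|---|---|
| llama | 2 | 0.23 | 0.95 | 4.3 | 0.008 | 0.91 |
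| yi | 1 | 2.94 | 0.95 | 53 | 0.082 | 0.79 |
| imagenet-clip | 2 | 1.45 | 0.85 | 31 | 0.048 | 0.69 |
| msmarco-qwen | 4 | 3.20 | 0.90 | 77 | 0.128 | 0.64 |
| dpr-jina | 2 | 8.75 | 0.90 | 221 | 0.290 | 0.43 |

### 4.3 Discussion

At a fixed probe count, worst-case overfitting is governed by $b/(mK)$, the number of copies per observed query–neighbor pair. The size of the dataset matters only through $b$.

**Limitations.** Our lower bounds are worst-case, and real data may generalize better. They do not cover $b<K$. Theorem 3.2 concerns samples rather than running time, since maximizing training recall exactly is NP-hard in general. We also measure an index by its number of copies, and we do not determine the sample complexity under a budget on query time alone.

## REFERENCES

Anonymous. Learning where to store: Query-aware IVF indices. Submission to *ICLR*, 2027.

Olivier Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series 56, 2007.

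Edgar Chávez. SOLO: Certified-recall metric similarity search with scan-only sampled inverted lists. *arXiv:2610.02387*, 2026.

K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the AMS*, 121(1):245–251, 1994.

Evgenii Chzhen, Christophe Denis, Mohamed Hebiri, and Joseph Salmon. On the benefits of output sparsity for multi-label classification. *arXiv:1703.04697*, 2017.

Rodney Downey and Michael Fellows. *Parameterized Complexity*. Springer, 1999.

Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

Dmitry Gavinsky, Shachar Lovett, Michael Saks, and Srikanth Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1):99–108, 2015.

Steve Hanneke, Kasper Green Larsen, and Nikita Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

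Ville Hyvönen, Elias Jääsaari, and Teemu Roos. A multilabel classification framework for approximate nearest neighbor search. In *NeurIPS*, 2022.

Zachary Ives, Jiaming Liang, Ashwin Padaki, Erik Waingarten, and Tian Zhang. Learning where to store: Query-aware replication for partition-based nearest neighbor search. *arXiv:2612.41460*, 2027.

Hervé Jégou, Matthijs Douze, and Cordelia Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 33(1):117–128, 2011.

Gregory Kehne. Proportionality from sampled approvals. *arXiv:2606.10446*, 2026.

Aryeh Kontorovich and Kasper Green Larsen. A fine-grained understanding of uniform convergence for halfspaces. *arXiv:2605.06004*, 2026.

Yi Li, Philip Long, and Aravind Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

Andrew McGregor and Hoa T. Vu. Better streaming algorithms for the maximum coverage problem. *arXiv:1610.06199*, 2016.

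Leonard Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

## A PROOFS

### A.1 The maximal inequality

We start from a standard consequence of branching. For every family $\mathcal H\subseteq\mathcal R$,
$$\sum_{T\text{ an inclusion-minimal hitting set of }\mathcal H}\ell^{-|T|}\le1.\tag{4}$$
To see this, grow a set from $\emptyset$: while it misses some member of $\mathcal H$, add a uniformly random element of the first such member. Let $T$ be a minimal hitting set. If the current set is a proper subset of $T$, it misses some member, and that member meets $T$. The next set thus stays inside $T$ with probability at least $1/\ell$. So the process ends at $T$ with probability at least $\ell^{-|T|}$, which proves equation 4.

*Proof of Lemma 1.* Put $y=(1-s)/(\ell+1)$. For $E\subseteq\mathcal R$, write $X(E)=\prod_{R\in E}X_R$ and $u(E)=\prod_{R\in E}\mathbb EX_R^s$. Then $\mathbb EX(E)=1$ and $\mathbb EX(E)^s=u(E)$. For $T\subseteq[t]$ and $j\in T$, define
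$$U_T=\{R\in\mathcal R:R\cap T=\emptyset\},\qquad V_{T,j}=\{R\in\mathcal R:R\cap T=\{j\}\}.$$
For fixed $T$, these $|T|+1$ families are pairwise disjoint, and $U_{T\setminus\{j\}}=U_T\cup V_{T,j}$.

Suppose $T$ maximizes $y^{|T|}X(U_T)^s$. Comparing it with $T\setminus\{j\}$ shows that $X(V_{T,j})^s\le y$ for every $j\in T$. Summing over all sets with this property and using independence,
$$\mathbb E\max_Ty^{|T|}X(U_T)^s\le\sum_Ty^{|T|}\,u(U_T)\prod_{j\in T}\Pr\big[X(V_{T,j})^s\le y\big].\tag{5}$$

The function $h(x)=1-s+sx-x^s$ is nonnegative on $[0,\infty)$ by concavity of $x^s$. When $x^s\le y$, it is at least $1-s-y=\ell y$. Since $\mathbb E\,h(X(E))=1-u(E)$, Markov's inequality gives
$$\Pr[X(E)^s\le y]\le\frac{1-u(E)}{\ell y}.$$
Hence the right side of equation 5 is at most
$$\sum_T\ell^{-|T|}\,u(U_T)\prod_{j\in T}\big(1-u(V_{T,j})\big).\tag{6}$$

Now form a random family $\mathcal H$ by including each $R$ independently with probability $1-\mathbb EX_R^s$, which lies in $[0,1]$ by Jensen's inequality. A set $T$ is a minimal hitting set of $\mathcal H$ exactly when $\mathcal H$ has no member in $U_T$ and has a member in each $V_{T,j}$. This has probability $u(U_T)\prod_{j\in T}(1-u(V_{T,j}))$. So expression 6 is the expectation of the left side of equation 4, and it is at most $1$. □

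### A.2 One vector with Poisson counts

Let $(N_R)_{R\in\mathcal R}$ be independent Poisson variables with means $\nu_R\ge0$. Let $N(T)$ and $\nu(T)$ be the sums of $N_R$ and $\nu_R$ over $R\in U_T$. For $\theta\ge0$, put
$$W_\theta(T)=(1-e^{-\theta})\nu(T)-\theta N(T)\ \ge\ \theta\big(\nu(T)-N(T)\big)-\tfrac12\theta^2\nu(T).\tag{7}$$
The variables $X_R=\exp((1-e^{-\theta})\nu_R-\theta N_R)$ have mean $1$. By Lemma 1,
$$\mathbb E\max_T\Big(\frac{1-s}{\ell+1}\Big)^{|T|}e^{sW_\theta(T)}\le1.\tag{8}$$

Part (b) of Theorem 3.1 needs only equation 8. For part (a), we must adapt $\theta$ to the scale of $\nu(T)$, so we show that there are few scales.

**Lemma 2.** *Let $I_r$ be the set of integers $i$ such that $4^{i-1}<\nu(T)\le4^i$ for some $T$ of size $r$. Then $|I_r|\le3(\ell+1)^r$.*

*Proof.* Give each $R$ with $\nu_R>0$ an independent exponential arrival time of rate $\nu_R$. When $\nu(T)>0$, let $R_T$ be the first arrival disjoint from $T$. Its time $\tau(T)$ is exponential with rate $\nu(T)$. Build a tree with root $\emptyset$, in which a node $T'$ with $\nu(T')>0$ has children $T'\cup\{j\}$ for $j\in R_{T'}$.

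Take any $T$ of size $r$ with $\nu(T)>0$, and walk down from the root. At a node $T'\subseteq T$, move to a child contained in $T$ if $R_{T'}$ meets $T$, and stop otherwise. The walk stops at depth at most $r$, and at that node $R_{T'}=R_T$, because $U_T\subseteq U_{T'}$. So over all such $T$, the time $\tau(T)$ takes at most $\sum_{k=0}^r\ell^k\le(\ell+1)^r$ distinct values.

For each $i\in I_r$, fix a witness $T_i$ and let $x=4^{-i}\nu(T_i)\in(\frac14,1]$. Then
$$\Pr\big[4^{-i}\le\tau(T_i)<4^{1-i}\big]=e^{-x}-e^{-4x}\ge\tfrac13,$$
where it suffices to check the endpoints, since the expression is concave in $e^{-x}$. These time intervals are disjoint, so at most $(\ell+1)^r$ of the events occur together. Taking expectations proves the lemma. □

From now on, let $L=\log(2\ell+2)>1$. Let $H(T)=(\nu(T)-N(T))_+^2/\nu(T)$, with $H(T)=0$ if $\nu(T)=0$.

**Lemma 3.** *The variable $Z=\max_T\big[\frac3{16}H(T)-2L|T|\big]$ satisfies $\mathbb Ee^{Z/2}\le5$.*

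*Proof.* Fix $v>0$, $r\ge0$ and $i\in I_r$. Put $x=\frac{16}3(2Lr+v)$ and $\theta=2^{-i}\sqrt x$. Suppose some $T$ of size $r$ with $4^{i-1}<\nu(T)\le4^i$ has $H(T)\ge x$. With $w=2^{-i}\sqrt{\nu(T)}\in(\frac12,1]$, equation 7 gives
$$W_\theta(T)\ge x(w-w^2/2)\ge3x/8.$$
Thus $e^{-Lr}e^{W_\theta(T)/2}\ge e^{Lr+v}$. By equation 8 with $s=\frac12$, this happens with probability at most $e^{-Lr-v}$. Summing over $i$ and $r$ with Lemma 2,
$$\Pr[Z\ge v]\le\sum_{r\ge0}3(\ell+1)^r(2\ell+2)^{-r}e^{-v}=6e^{-v}.$$
Therefore $\mathbb Ee^{Z/2}\le\int_0^\infty\min\{1,6/z^2\}\,dz=2\sqrt6<5$. □

### A.3 The certificate

We use two published facts.

- **Finner's inequality** (Finner, 1992). Suppose each of finitely many nonnegative variables $Y_p$ is a function of a fixed subset of a finite collection of independent variables, and each independent variable belongs to at most $K$ of the subsets. Then $\mathbb E\prod_pY_p^{1/K}\le\prod_p(\mathbb EY_p)^{1/K}$.
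- **The Poisson median** (Choi, 1994). If $M$ is Poisson with integer mean $m$, then $\Pr[M\le m]\ge\frac12$.

*Proof of Theorem 3.1.* **Reduction to Poisson counts.** Extend $Q$ to an i.i.d. sequence $q_1,q_2,\ldots$, and let $M$ be an independent Poisson variable with mean $m$. Call $(G_K(q),R_\ell(q))$ the *type* of $q$. The numbers of queries of each type among $q_1,\ldots,q_M$ are independent Poisson variables. Define
$$N_{p,R}=\big|\{i\le M:\ p\in G_K(q_i),\ R_\ell(q_i)=R,\ a(p)\notin R\}\big|.$$
For fixed $p$, these counts are independent Poisson variables, so Section A.2 applies. We mark its quantities with a subscript $p$. Each type count enters the variables of at most $K$ vectors, so Finner's inequality applies across vectors.

For $A=F\cup S$, we have $m\sigma(A)=\frac1K\sum_p\nu_p(S_p)$. Define $\tilde\sigma(A)$ by $m\tilde\sigma(A)=\frac1K\sum_pN_p(S_p)$. If $M\le m$, then $\tilde\sigma(A)\le\hat\sigma(A)$ for all $A$, so any violation of equation 2 or 3 persists when $\hat\sigma$ is replaced by $\tilde\sigma$. The event $M\le m$ is independent of $Q$ and has probability at least $\frac12$. It therefore suffices to prove each part for $\tilde\sigma$ with failure probability $\eta/2$.

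**Combining vectors.** Fix $P'\subseteq P$, $\theta\ge0$, $s\in(0,1)$ and $v>0$. Let $Y_p$ be the maximum in equation 8 for the vector $p$. Finner's inequality gives $\mathbb E\prod_{p\in P'}Y_p^{1/K}\le1$. By Markov's inequality, with probability at least $1-e^{-v}$, every $S$ satisfies
$$\frac1K\sum_{p\in P'}W_{p,\theta}(S_p)\le\frac1s\Big(\frac{|S|}K\log\frac{\ell+1}{1-s}+v\Big).\tag{9}$$

**Part (b).** For $P'=P$, the left side of equation 9 is $m[(1-e^{-\theta})\sigma(A)-\theta\tilde\sigma(A)]$. Apply it with $v=\log(2m/\eta)$ to the $m$ values of $\theta$ for which $1-e^{-\theta}\in\{0,\frac1m,\ldots,\frac{m-1}m\}$. The total failure probability is at most $\eta/2$. Rounding an arbitrary $\theta\ge0$ down to this grid lowers the left side by at most $\sigma(A)\le1$. Taking the supremum over $\theta$ gives $mD(\tilde\sigma(A)\|\sigma(A))\le\Lambda$, as required.

**Part (a).** Sort the vectors by decreasing $\nu_p(\emptyset)$. For each integer $d\ge1$, let $P_d$ consist of the first $\min\{dK,n\}$ vectors, and put
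$$\omega_d=\frac1K\sum_{p\notin P_d}\nu_p(\emptyset),\qquad v_d=d\log2+\log\frac4\eta.$$
None of these depends on the sample. For each $d$ we require two events. The first is
$$\frac1{2K}\sum_{p\in P_d}Z_p\le d\log5+v_d.\tag{10}$$
By Lemma 3 and the inequalities of Finner and Markov, it fails with probability at most $e^{-v_d}$. The second, required only if $\omega_d>0$, is equation 9 with
$$P'=P\setminus P_d,\qquad s=\tfrac12,\qquad v=v_d,\qquad\theta=2\sqrt{(d+v_d)/\omega_d}.$$
The total failure probability is at most $2\sum_{d\ge1}e^{-v_d}=\eta/2$.

Assume all these events hold. Given an index $A$ with $b$ copies, choose $d=\lfloor bL/K\rfloor+1$ and let $\lambda=d+\log(4/\eta)$. Note that $b\le bL\le dK$.

For the vectors in $P_d$, equation 10 and the definition of $Z_p$ give
$$\frac1K\sum_{p\in P_d}H_p(S_p)\le\frac{32}3\big(d+d\log5+v_d\big)\le36\lambda.$$
By Cauchy–Schwarz,
$$\frac1K\sum_{p\in P_d}\big(\nu_p(S_p)-N_p(S_p)\big)\le6\sqrt{m\sigma(A)\lambda}.\tag{11}$$

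Let $\Delta$ be the left side of equation 11 with the sum taken over $p\notin P_d$ instead. At most $dK$ vectors receive a copy, so the sorting ensures
$$\omega_d\le\frac1K\sum_{p:\,S_p=\emptyset}\nu_p(\emptyset)\le m\sigma(A).$$
If $\omega_d=0$, then $\Delta\le0$. Otherwise, equations 7 and 9, together with $\nu_p(S_p)\le\nu_p(\emptyset)$, give $\theta\Delta-\theta^2\omega_d/2\le2(d+v_d)$. In both cases, since $d+v_d\le2\lambda$,
$$\Delta\le2\sqrt{\omega_d(d+v_d)}\le3\sqrt{m\sigma(A)\lambda}.$$

Adding equation 11 yields $\sigma(A)-\tilde\sigma(A)\le9\sqrt{\sigma(A)\lambda/m}$. Finally, $\lambda\le bL/K+\log(4e/\eta)$ and $4e<11$, so $81\lambda\le2\Lambda$. This proves equation 3. □

### A.4 Sample complexity

We write $\mathrm{kl}(x\|z)$ for the relative entropy between Bernoulli distributions with means $x$ and $z$.

**The instance.** Both lower bounds use the following geometry in $\mathbb R\times\mathbb R^\ell$. Let $d=b/K$ and $J=\{\pm e_1,\ldots,\pm e_\ell\}$. The centroids are the origin and the points $(0,j)$ for $j\in J$. For each $g\in[d]$, the base set contains a *group* of $K$ distinct points $(x,0)$ with $|x-g|<\frac12$. Every vector has the origin as its primary list, so a query at the origin misses nothing.

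For $\xi\in\{\pm1\}^\ell$, the $K$ nearest neighbors of the query $(g,\xi)$ form group $g$. Its squared distance to the origin is $g^2+\ell$, and to $(0,j)$ it is $g^2+\ell+1-2\langle\xi,j\rangle$. It therefore probes exactly the $\ell$ lists $j\in J$ with $\langle\xi,j\rangle=1$.

*Proof of Theorem 3.2.* **Upper bound.** Among indices with at most $b$ copies, let $A^\star$ minimize $\sigma$ and let $\hat A$ minimize $\hat\sigma$. Take $\Lambda$ from Theorem 3.1(a), for $b$ copies and failure probability $\eta/2$. By Bernstein's inequality, with probability at least $1-\eta/2$,
$$\hat\sigma(\hat A)\le\hat\sigma(A^\star)\le\sigma^\star+\sqrt{2\sigma^\star\Lambda/m}+\Lambda/m.$$
Together with equation 1, this gives $\sqrt{\sigma(\hat A)}\le\sqrt{\sigma^\star}+3\sqrt{\Lambda/m}$. The right side is at most $\sqrt{\sigma^\star+\varepsilon}$ once $m\ge36\Lambda(\sigma^\star+\varepsilon)/\varepsilon^2$.

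**Hard distributions.** Put $\rho=2\sigma^\star+16\varepsilon\le1$ and $\delta=16\varepsilon/\rho\le1$. For $z\in J^d$, define $\mathcal Q_z$ as follows. With probability $1-\rho$, the query is the origin. Otherwise it is $(g,\xi)$, where $g$ is uniform and $\xi$ has probability $2^{-\ell}(1+\delta\langle\xi,z_g\rangle)$.

A query of group $g$ probes list $j\in J$ with probability $(1+\delta\langle j,z_g\rangle)/2$. It thus finds a given vector $p$ of its group with probability at most
$$\tfrac12|S_p|+\tfrac\delta2\,\mathbf 1[S_p=\{z_g\}],$$
as one checks separately for $|S_p|=0$, $|S_p|=1$ and $|S_p|\ge2$. Let $\phi_g$ be the fraction of group $g$ with $S_p=\{z_g\}$, and let $\phi=\frac1d\sum_g\phi_g$. If $|S|\le b$, then
$$\sigma(A)\ge\frac\rho2(1-\delta\phi)=\sigma^\star+8\varepsilon(1-\phi),$$
with equality when $\phi=1$. So the optimum is $\sigma^\star$, and a successful learner must achieve the event $E_z=\{\phi\ge\frac78\}$ with probability at least $1-\eta$ under $\mathcal Q_z$.

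**The term $d\log2\ell$.** Draw $z$ uniformly. Let $\mathbb P_1$ be the joint law of $z$, a sample from $\mathcal Q_z^m$, and the learner's output. Define $\mathbb P_0$ in the same way, but draw the sample from the distribution $\mathcal Q_0$ obtained by setting $\delta=0$. Then
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le m\max_z\chi^2(\mathcal Q_z\|\mathcal Q_0)=m\rho\delta^2.$$
Under $\mathbb P_0$, the output is independent of $z$. Given the output, the $\phi_g$ are independent, lie in $[0,1]$, and have means at most $1/(2\ell)$. The Chernoff bound gives
$$\mathbb P_0(E_z)\le e^{-d\,\mathrm{kl}(7/8\,\|\,1/(2\ell))}\le(2\ell)^{-0.33d}<0.8,$$
where we used $\mathrm{kl}(\frac78\|w)\ge\frac78\log\frac1w-0.377$.

On the other hand, $\mathbb P_1(E_z)\ge0.9$. The ratio $\mathrm{kl}(0.9\|w)/\log(1/w)$ is positive and continuous on $(0,0.8]$, and it tends to $0.9$ as $w\to0$. It is therefore at least an absolute constant $c_0>0$. By data processing,
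$$m\rho\delta^2\ge0.33\,c_0\,d\log2\ell.\tag{12}$$

**The term $\log(1/\eta)$.** Take $z=(e_1,\ldots,e_1)$. The events $E_z$ and $E_{-z}$ are disjoint, so the learner distinguishes $\mathcal Q_z^m$ from $\mathcal Q_{-z}^m$ with error probabilities summing to at most $2\eta$. The Hellinger affinity of $\mathcal Q_z$ and $\mathcal Q_{-z}$ is
$$1-\rho+\rho\sqrt{1-\delta^2}\ge1-\rho\delta^2\ge e^{-2\rho\delta^2},$$
because $\rho\delta^2\le16\varepsilon\le\frac12$. By Le Cam's inequality, the error probabilities of any test sum to at least half the squared affinity of the two product laws. Hence $2\eta\ge\frac12e^{-4m\rho\delta^2}$, that is,
$$m\rho\delta^2\ge\tfrac14\log\tfrac1{4\eta}.\tag{13}$$
Since $\rho\delta^2\le128\varepsilon^2/(\sigma^\star+\varepsilon)$ and $\eta\le\frac1{10}$, equations 12 and 13 prove the lower bound. □

### A.5 The leading constant

*Proof of Theorem 3.3.* Choose $c',u\in(0,1)$ with $c<c'(1-u)$. For $0<x<u$, let $\lambda(x)=(c/c')\,\mathrm{kl}(x\|u)$. As $x\uparrow u$, we have $\mathrm{kl}(x\|u)\sim(u-x)^2/(2u(1-u))$, so
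$$\frac{\sqrt{2x\lambda(x)}+2\lambda(x)}{u-x}\longrightarrow\sqrt{\frac c{c'(1-u)}}<1.$$
We can therefore fix $x\in(0,u)$ such that
$$x+\sqrt{2x\lambda(x)}+2\lambda(x)<u.\tag{14}$$

Use the geometry of Section A.4 with queries $(g,\xi)$, where $g$ is uniform and each $\xi_i$ independently equals $-1$ with probability $u$. Let $m=\lfloor c'd\log\ell/\mathrm{kl}(x\|u)\rfloor$. Since $d$ is fixed, with probability tending to $1$ every group receives $(1+o(1))m/d$ queries. Condition on such counts.

Call $i\in[\ell]$ *good* for group $g$ if at most a fraction $x$ of that group's queries have $\xi_i=-1$. These events are independent over $i$. By the binomial large-deviation estimate, each has probability
$$\exp\big(-(1+o(1))\tfrac md\,\mathrm{kl}(x\|u)\big)=\ell^{-c'+o(1)}.$$
Since $c'<1$, with probability tending to $1$ every group has a good $i$. Copy each group into the list $e_i$ for one such $i$. The resulting index has $b$ copies, $\hat\sigma(A)\le x$ and $\sigma(A)=u$. For $\Lambda=cd\log\ell$ we have $\Lambda/m\to\lambda(x)$, so by equation 14 this index violates equation 1 for all large $\ell$. □
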